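# A SHORT PROOF OF THE EXACT MEAN INTEGRATED SQUARED ERROR FORMULA FOR HIGHER ORDER KERNEL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Hansen (2005, *Econometric Theory* 21, 1031–1057) obtained the exact mean integrated squared error (MISE) of the density estimator based on the smooth polynomial kernels of Müller (1984, *Annals of Statistics* 12, 766–774), for every kernel order, every degree of smoothness, and every normal mixture. His proof passes through Gegenbauer polynomials, Bessel functions, and Hermite polynomials. We prove the same formula without them. The moments of the kernel are a rational function of the exponent, and the conditions defining the kernel give all the zeros of that function. This determines every moment at once, and a Taylor series then gives the MISE. The only identities required are the beta integral and Vandermonde's binomial sum.

The same moments give the roughness and the characteristic function of the kernels.

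## 1. INTRODUCTION

The subject of this paper is the exact finite-sample error of kernel density estimators. Marron and Wand (1992) calculated the mean integrated squared error (MISE) of higher order Gaussian kernels under normal mixtures. Hansen (2005) did the same for the smooth polynomial kernels of Müller (1984), which include the Epanechnikov and biweight kernels and their higher order versions. His main result is his Theorem 7, which, together with the roughness formula in his Theorem 6, evaluates the MISE completely.

Hansen's proof, the only one we know that covers the whole family, has three stages. He first expands the kernel using the recurrence, the orthogonality, and the Rodrigues formula of the Gegenbauer polynomials. He then converts this expansion into a sum of Bessel functions by Poisson's integral. Finally, he integrates in the frequency domain, using the Weber–Schafheitlin integral, a Hermite cosine transform, and the series for a product of two Bessel functions.

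We show that the first two stages can be omitted and the third made elementary. The integrals in his Theorem 7 depend on the kernel only through its moments, and *the moments can be found without finding the kernel*. After multiplication by a known denominator, the moment of exponent $2z$ of the kernel of order $2r$ is a polynomial in $z$ of degree at most $r-1$. The order conditions say that this polynomial vanishes at $z=1,\dots,r-1$, and the unit integral fixes its value at zero. Nothing is left to solve for.

Several ideas used here come from earlier work. The expression for the MISE through the density of $X_1-X_2$ appears in Byholt and Hjort (1996, eq. (3.5)), who evaluate it for the Epanechnikov kernel and a normal density. Hjort (1999, Sect. 3.5) takes the first few Taylor terms of that density to recover the asymptotic MISE. Describing a polynomial by the zeros and poles of its moment function is a classical device, familiar from the Müntz–Legendre polynomials; see Borwein, Erdélyi, and Zhang (1994). Building a kernel one order at a time is the theme of Berlinet (1993) and also underlies Hansen's expansion. Our use of Vandermonde's sum is the usual way of multiplying two Bessel series (Watson, 1944, Sect. 5.41), and we carry it out in full.

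Two remarks on scope are in order. First, Theorems 2–5 below are Hansen's, and our contribution is the route to Theorems 2–4. No result of his paper is assumed. Second, his treatment of the trapezoid and Dirichlet kernels is already elementary. We include it so that all of his MISE formulas are covered, and claim no improvement there.

Section 2 fixes notation. Section 3 gives the moments of the kernels, and Section 4 their characteristic function and roughness. Section 5 states the main theorem, and Section 6 concludes. The Appendix contains the proofs.

## 2. NOTATION

Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density, $\psi^{(j)}$ for the $j$th derivative of a function $\psi$, and $\tilde\psi(t)=\int e^{itx}\psi(x)\,dx$ for its characteristic function. Its roughness is $R(\psi)=\int\psi(x)^2dx$. Integrals without limits are over the real line, and empty products equal one.

Let $(a)_j=a(a+1)\cdots(a+j-1)$. Then $(2j)!=4^j j!\,(\tfrac12)_j$ and $\Gamma(j+\tfrac12)=\sqrt\pi\,(\tfrac12)_j$.

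We use two identities. The first is the beta integral in the variable $x^2$: for real $z\ge0$ and integer $p\ge0$,

$$
\int_{-1}^1|x|^{2z}(1-x^2)^p\,dx=\frac{p!}{(z+\frac12)_{p+1}}. \tag{1}
$$

The second is Vandermonde's sum: for real $u,v$ and integer $a\ge0$,

$$
\sum_{b+c=a}\binom uc\binom vb=\binom{u+v}{a}. \tag{2}
$$

It follows by comparing coefficients in $(1+x)^u(1+x)^v=(1+x)^{u+v}$.

## 3. SMOOTH POLYNOMIAL KERNELS

Fix integers $r\ge1$ and $s\ge0$. Müller's $s$-smooth kernel of order $2r$ vanishes outside $[-1,1]$, and on that interval it is specified by

$$
M_{2r,s}(x)=P(x^2)(1-x^2)^s,\qquad
\int x^{2j}M_{2r,s}(x)\,dx=\begin{cases}1,&j=0,\\0,&1\le j\le r-1,\end{cases} \tag{3}
$$

where $P$ is a polynomial of degree at most $r-1$ (Müller, 1984, Thm. 2.4; Granovsky and Müller, 1991, Cor. 2). Hansen starts from the same description, and we take it as the definition. The $r$ linear equations for $P$ have exactly one solution, because a solution of the homogeneous system satisfies $\int_{-1}^1P(x^2)^2(1-x^2)^s\,dx=0$.

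Hansen's formulas are sums with one term for each increase in kernel order. To match his normalization, put

$$
\alpha_s(m)=\frac{(2m+s+\frac12)\,\Gamma(m+s+\frac12)}{m!}, \tag{4}
$$

set $M_{0,s}=0$, and define $L_m$ for $m\ge0$ by $M_{2m+2,s}-M_{2m,s}=(-1)^m\alpha_s(m)L_m$. Then $L_m$ is even, vanishes outside $[-1,1]$, and

$$
M_{2r,s}=\sum_{m=0}^{r-1}(-1)^m\alpha_s(m)L_m. \tag{5}
$$

**THEOREM 1.** *For real $z\ge0$,*

$$
\int|x|^{2z}M_{2r,s}(x)\,dx=\frac{(\frac12)_{r+s}}{(r-1)!}\,\frac{(1-z)_{r-1}}{(z+\frac12)_{r+s}}, \tag{6}
$$

$$
\int|x|^{2z}L_m(x)\,dx=\frac{z(z-1)\cdots(z-m+1)}{\sqrt\pi\,(z+\frac12)_{m+s+1}}. \tag{7}
$$

*In particular, the only nonzero integer moments of $L_m$ are given by*

$$
\int\frac{x^{2m+2a}}{(2m+2a)!}\,L_m(x)\,dx=\frac{2^{-2m-2a}}{a!\,\Gamma(a+s+2m+\frac32)},\qquad a=0,1,2,\dots. \tag{8}
$$

One can recognize $L_m$ as a weighted Gegenbauer polynomial, so that (5) is Hansen's expansion and (7) is a classical integral. The proofs never need this identification.

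## 4. CHARACTERISTIC FUNCTION AND ROUGHNESS

Theorem 1 has two quick consequences. The first is Hansen's Theorem 5, whose case $r=1$ is his Theorem 4. For him it is a step toward the MISE, whereas we do not use it again. It is stated in terms of the spherical Bessel function, defined by

$$
j_p(t)=\frac{\sqrt\pi}{2}\sum_{a=0}^\infty\frac{(-1)^a(t/2)^{p+2a}}{a!\,\Gamma(a+p+\frac32)}.
$$

**THEOREM 2.** *For $t\ne0$,*

$$
\tilde M_{2r,s}(t)=\frac{2}{\sqrt\pi}\Big(\frac2t\Big)^s\sum_{m=0}^{r-1}\alpha_s(m)\,j_{s+2m}(t).
$$

The second is his Theorem 6, which supplies the leading variance term of the MISE.

**THEOREM 3.**

$$
R(M_{2r,s})=\frac{(2s)!}{\pi}\sum_{\substack{0\le l,m\le r-1\\|l-m|\le s}}\frac{\alpha_s(l)\,\alpha_s(m)}{(s+l-m)!\,(s+m-l)!\,(l+m+\frac12)_{2s+1}}.
$$

## 5. EXACT MISE

Let $X_1,\dots,X_n$ be independent with a square-integrable density $f$, and let $K$ be a symmetric square-integrable kernel. For $h>0$, put $K_h(x)=h^{-1}K(x/h)$. The estimator $f_n(x)=n^{-1}\sum_iK_h(x-X_i)$ has mean $e=K_h*f$ and variance $n^{-1}(K_h^2*f-e^2)$. Integrating the variance and the squared bias gives

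$$
MISE_n(h,K,f)=\frac{R(K)}{nh}+\Big(1-\frac1n\Big)I_2(h,K,f)-2I_1(h,K,f)+I_0(f), \tag{9}
$$

where $I_0=\int f^2$, $I_1=\int ef$, and $I_2=\int e^2$. By Parseval's equality these are the integrals that Hansen writes as

$$
I_j=\frac1\pi\int_0^\infty\tilde K(ht)^j\,|\tilde f(t)|^2\,dt. \tag{10}
$$

For the polynomial kernels we work instead with $g(y)=\int f(x)f(x+y)\,dx$, the density of $X_1-X_2$. If $K$ is integrable, then $e(x)=\int K(u)f(x\pm hu)\,du$ with either sign, and Fubini's theorem gives

$$
I_0=g(0),\qquad I_1=\int g(hu)K(u)\,du,\qquad I_2=\iint g(hu+hv)K(u)K(v)\,du\,dv. \tag{11}
$$

Now take $f$ to be a normal mixture,

$$
f(x)=\sum_{k=1}^qw_k\,\phi_{\sigma_k}(x-\mu_k), \tag{12}
$$

and set $\sigma_{ik}^2=\sigma_i^2+\sigma_k^2$ and $\mu_{ik}=\mu_i-\mu_k$. A difference of independent normal variables is normal, so $g(y)=\sum_{i,k}w_iw_k\,\phi_{\sigma_{ik}}(y+\mu_{ik})$. This is an entire function, with

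$$
g^{(j)}(0)=\sum_{i=1}^q\sum_{k=1}^qw_iw_k\,\phi^{(j)}_{\sigma_{ik}}(\mu_{ik}). \tag{13}
$$

Theorem 3 and the case $j=0$ of (13) give the first and last terms of (9). The main theorem gives the other two.

**THEOREM 4.** *For every normal mixture (12), all integers $r\ge1$ and $s\ge0$, and every $h>0$,*

$$
I_1(h,M_{2r,s},f)=\sum_{m=0}^{r-1}(-1)^m\alpha_s(m)\,U_s(h,m),
$$

$$
I_2(h,M_{2r,s},f)=\sum_{l=0}^{r-1}\sum_{m=0}^{r-1}(-1)^{l+m}\alpha_s(l)\,\alpha_s(m)\,V_s(h,l,m),
$$

*where, with $g^{(j)}(0)$ as in (13),*

$$
U_s(h,m)=\sum_{a=0}^\infty\frac{(h/2)^{2m+2a}\,g^{(2m+2a)}(0)}{a!\,\Gamma(a+s+2m+\frac32)}, \tag{14}
$$

$$
V_s(h,l,m)=\sum_{a=0}^\infty\binom{2a+2s+2l+2m+1}{a}\frac{(h/2)^{2l+2m+2a}\,g^{(2l+2m+2a)}(0)}{\Gamma(a+s+2l+\frac32)\,\Gamma(a+s+2m+\frac32)}. \tag{15}
$$

*Both series converge absolutely.*

This is Hansen's Theorem 7, and of the preceding theorems its proof uses only Theorem 1. The mixture form enters only through the power series of $g$. The formulas therefore hold for any square-integrable density whose $g$ equals its Taylor series at zero on an open interval containing $[-2h,2h]$.

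It remains to treat the Dirichlet kernel $D$ and the trapezoid kernel $\lambda_2$ of Politis and Romano (1999). They are determined by $\tilde D(t)=1(|t|\le1)$ and $\tilde\lambda_2(t)=(2-|t|)^+-(1-|t|)^+$. Parseval's equality gives $R(D)=1/\pi$ and $R(\lambda_2)=4/(3\pi)$. The following is Hansen's Theorem 8.

**THEOREM 5.** *For every normal mixture (12) and every $h>0$,*

$$
\begin{aligned}
I_1(h,D,f)&=I_2(h,D,f)=C_{1/2}(1/h),\\
I_1(h,\lambda_2,f)&=2C_{1/2}(2/h)-hC_1(2/h)-C_{1/2}(1/h)+hC_1(1/h),\\
I_2(h,\lambda_2,f)&=4C_{1/2}(2/h)-4hC_1(2/h)+h^2C_{3/2}(2/h)\\
&\quad-3C_{1/2}(1/h)+4hC_1(1/h)-h^2C_{3/2}(1/h),
\end{aligned}
$$

*where $\gamma(a,x)=\int_0^xy^{a-1}e^{-y}dy$ and*

$$
C_\eta(\theta)=\frac1{2\pi}\sum_{i=1}^q\sum_{k=1}^qw_iw_k\frac{2^\eta}{\sigma_{ik}^{2\eta}}\sum_{a=0}^\infty\frac{\gamma(a+\eta,\theta^2\sigma_{ik}^2/2)}{a!\,(\frac12)_a}\Big(-\frac{\mu_{ik}^2}{2\sigma_{ik}^2}\Big)^a.
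$$

In our copy of Hansen's paper, four details of the displayed statements differ from what his Appendix derives. His (16) has an extra $\Gamma$, the numerator of his (24) lacks a factorial sign, the denominator of his (25) lacks $a!$, and his Theorem 8 has one $C_0$ in place of $C_{1/2}$. In each case we have stated the version that he derives.

## 6. CONCLUSION

The conditions that define a smooth polynomial kernel determine all of its moments by a count of degrees. Once the moments are known, the exact MISE under a normal mixture follows from termwise integration of one power series over a bounded region, together with a finite sum for the roughness.

The series obtained are the same as Hansen's. His warning that they can suffer from round-off error when $h$, $r$, or $s$ is large therefore still applies.

## APPENDIX: Proofs

**Proof of Theorem 1.** Let $\nu_r(z)$ be the left side of (6), and write $P(y)=\sum_kp_ky^k$. By (1),

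$$
\nu_r(z)=\sum_{k=0}^{r-1}\frac{p_k\,s!}{(z+k+\frac12)_{s+1}}.
$$

Each denominator has degree $s+1$ and divides $(z+\frac12)_{r+s}$. Hence $(z+\frac12)_{r+s}\,\nu_r(z)$ is a polynomial of degree at most $r-1$. By (3) it vanishes at $z=1,\dots,r-1$ and equals $(\frac12)_{r+s}$ at $z=0$. It is therefore $(\frac12)_{r+s}(1-z)_{r-1}/(r-1)!$, which proves (6).

For $m=0$, equation (7) is the case $r=1$ of (6) divided by $\alpha_s(0)=\sqrt\pi\,(\frac12)_{s+1}$. For $m\ge1$, (6) gives

$$
\nu_{m+1}(z)-\nu_m(z)=\frac{(\frac12)_{m+s}\,(1-z)_{m-1}}{m!\,(z+\frac12)_{m+s+1}}\Big[(m+s+\tfrac12)(m-z)-m(z+m+s+\tfrac12)\Big].
$$

The bracket equals $-z(2m+s+\frac12)$, and division by $(-1)^m\alpha_s(m)$ gives (7).

The odd moments of $L_m$ vanish by symmetry, and (7) vanishes at $z=0,\dots,m-1$. At $z=j=m+a$ the numerator of (7) is $j!/a!$. Dividing by $(2j)!=4^jj!\,(\frac12)_j$ and using $\sqrt\pi\,(\frac12)_j(j+\frac12)_{m+s+1}=\Gamma(j+m+s+\frac32)$ gives (8). ■

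**Proof of Theorem 2.** Since $L_m$ is even, $\tilde L_m(t)=\int\cos(tx)L_m(x)\,dx$. The cosine series converges uniformly on $[-1,1]$, so (8) gives

$$
\tilde L_m(t)=\sum_{a=0}^\infty\frac{(-1)^{m+a}(t/2)^{2m+2a}}{a!\,\Gamma(a+s+2m+\frac32)}=(-1)^m\frac2{\sqrt\pi}\Big(\frac2t\Big)^sj_{s+2m}(t).
$$

Now apply (5). ■

**Proof of Theorem 3.** On $[-1,1]$ write $L_m(x)=\sum_{k=0}^{m+s}c_kx^{2k}$. The left side of (7) is then $\sum_kc_k/(z+k+\frac12)$, so (7) is an identity between rational functions. Multiplying it by $z+k+\frac12$ and setting $z=-k-\frac12$ yields

$$
c_k=\frac{(-1)^{m+k}\,(k+\frac12)_m}{\sqrt\pi\,k!\,(m+s-k)!}.
$$

By symmetry it suffices to evaluate $\int L_lL_m$ when $d=l-m\ge0$. Applying (7) to $L_l$ at $z=k$ gives

$$
\int L_lL_m=\sum_kc_k\int x^{2k}L_l(x)\,dx=\frac1\pi\sum_{k=l}^{m+s}\frac{(-1)^{m+k}}{(k-l)!\,(m+s-k)!\,(k+m+\frac12)_{s+d+1}}.
$$

If $d>s$, the sum is empty and the integral is zero. Otherwise put $k=l+b$ and use (1), the binomial theorem, and (1) again:

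$$
\begin{aligned}
(-1)^{l+m}\pi\,(s-d)!\,(s+d)!\int L_lL_m
&=\sum_{b=0}^{s-d}(-1)^b\binom{s-d}{b}\int_{-1}^1x^{2(l+m+b)}(1-x^2)^{s+d}\,dx\\
&=\int_{-1}^1x^{2(l+m)}(1-x^2)^{2s}\,dx=\frac{(2s)!}{(l+m+\frac12)_{2s+1}}.
\end{aligned}
$$

Squaring (5) and integrating completes the proof. ■

**Proof of Theorem 4.** By (5) and (11), it suffices to show that

$$
\int g(hu)L_m(u)\,du=U_s(h,m),\qquad\iint g(hu+hv)L_l(u)L_m(v)\,du\,dv=V_s(h,l,m). \tag{A.1}
$$

Since $g$ is entire,

$$
g(hu+hv)=\sum_{j,k\ge0}g^{(j+k)}(0)\,h^{j+k}\,\frac{u^j}{j!}\,\frac{v^k}{k!}. \tag{A.2}
$$

For $|u|,|v|\le1$, the absolute values of the terms sum to at most $\sum_N|g^{(N)}(0)|(2h)^N/N!<\infty$. As $L_l$ and $L_m$ are bounded and vanish outside $[-1,1]$, we may integrate term by term, and the resulting series converge absolutely.

Set $v=0$ in (A.2) and integrate against $L_m(u)$. By (8) the result is (14), which is the first half of (A.1).

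For the second half, integrate (A.2) against $L_l(u)L_m(v)$. Only the terms with $j=2l+2b$ and $k=2m+2c$, where $b,c\ge0$, survive. Put $A=s+2l+\frac12$ and $B=s+2m+\frac12$. By (8), the coefficient of $(h/2)^{2l+2m+2a}g^{(2l+2m+2a)}(0)$ is

$$
\sum_{b+c=a}\frac1{b!\,\Gamma(b+A+1)\,c!\,\Gamma(c+B+1)}
=\frac1{\Gamma(a+A+1)\,\Gamma(a+B+1)}\sum_{b+c=a}\binom{a+A}{c}\binom{a+B}{b}.
$$

By (2) the last sum is $\binom{2a+A+B}{a}$, which gives (15). ■

**Proof of Theorem 5.** We follow Hansen. For the mixture (12),

$$
|\tilde f(t)|^2=\sum_{i,k}w_iw_k\,e^{-\sigma_{ik}^2t^2/2}\cos(\mu_{ik}t).
$$

The series $\cos(\mu t)=\sum_a(-\mu^2t^2/4)^a/\{a!\,(\frac12)_a\}$ converges uniformly on $[0,\theta]$. For $\eta\ge\frac12$, the substitution $y=\sigma^2t^2/2$ gives

$$
\int_0^\theta t^{2a+2\eta-1}e^{-\sigma^2t^2/2}\,dt=\frac12\Big(\frac2{\sigma^2}\Big)^{a+\eta}\gamma\Big(a+\eta,\frac{\theta^2\sigma^2}2\Big).
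$$

Hence $C_\eta(\theta)=\pi^{-1}\int_0^\theta t^{2\eta-1}|\tilde f(t)|^2\,dt$. For $t\ge0$ we have $\tilde D(t)=\tilde D(t)^2=1(t\le1)$ and

$$
\begin{aligned}
\tilde\lambda_2(t)&=(2-t)\,1(t\le2)-(1-t)\,1(t\le1),\\
\tilde\lambda_2(t)^2&=(4-4t+t^2)\,1(t\le2)-(3-4t+t^2)\,1(t\le1).
\end{aligned}
$$

Replacing $t$ by $ht$ and substituting into (10) gives the stated formulas. ■
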